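# Learning the Kernel by Direct Loss Minimization in Sparse Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct loss minimization (DLM) trains a sparse Gaussian process on its predictive log loss plus $\beta$ times a KL regularizer. The paper asks whether this objective can also learn the kernel lengthscale. For fixed $\beta$ it cannot, even with a smooth target and Gaussian noise. When the number $M$ of pseudo inputs is proportional to the sample size $n$, the lengthscale collapses to the spacing of the data and the test risk stays above a floor that does not depend on $n$. We determine this floor. For the Matérn-$\nu$ kernel in dimension $d$ it is $\Theta(\beta^{-(1+2\nu/d)})$, and knowing the noise variance only squares it. For the RBF kernel it is $\exp(-\Theta(\beta^{2/d}))$, and for $M=n^a$ with $0<a<1$ the risk is still at least $(M/n)^{1+o(1)}$. In contrast, DLM with hyperparameters taken from the variational solution is consistent, and its risk for the RBF kernel is at most $n^{-1+o(1)}$.

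## 1 Introduction

A Gaussian process (GP) is rarely used with a kernel that is known in advance. Its hyperparameters are usually fitted on the training data by maximizing the marginal likelihood or, in a sparse GP, the evidence lower bound (ELBO). This works because these objectives contain an Occam factor that charges for flexibility. Direct loss minimization (DLM) replaces the ELBO by the regularized loss of the predictive distribution (Sheth and Khardon, 2019; Jankowiak et al., 2020). Wei, Sheth and Khardon (2020) evaluate two versions of it. *Joint-DLM* optimizes the hyperparameters together with the posterior, and *fixed-DLM* takes them from the variational solution. They find that joint-DLM often performs best but is sometimes unstable, and they note that theory offers no clear choice of the regularization weight $\beta$. We ask whether joint-DLM learns the right predictor when its optimization succeeds.

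To see why it might not, consider regression with noise variance $\sigma^2$, and let $\mu_i,v_i$ be the posterior mean and variance at example $i$. The two objectives are

$$-\text{ELBO}=\sum_i\Big[-\log\mathcal N(y_i|\mu_i,\sigma^2)+\frac{v_i}{2\sigma^2}\Big]+d_{KL}(q\|p),$$

$$J=\sum_i-\log\mathcal N(y_i|\mu_i,v_i+\sigma^2)+\beta\,d_{KL}(q\|p).$$

The ELBO pushes $v_i$ down, and its KL term then pays for each direction in which the posterior contracts. The DLM objective $J$ sees only $v_i+\sigma^2$. It can leave the posterior covariance equal to the prior covariance and let it stand in for noise. A short lengthscale is then charged only through the norm of the mean, and we show that fitting the noise repays this charge for every fixed $\beta$.

Our main contribution is the set of matching upper and lower bounds in Table 1. None of the entries decreases with $n$.

*Table 1: Squared Hellinger test risk of joint-DLM for $M\asymp n$ and large $n$. The lower bounds also hold for excess log loss.*

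| Kernel | Noise variance | Risk, up to constant factors |
|---|---|---|
| Matérn-$\nu$ | learned | $\beta^{-(1+2\nu/d)}$ |
| Matérn-$\nu$ | known | $\beta^{-(2+4\nu/d)}$ |
| RBF | learned | $\exp(-\Theta(\beta^{2/d}))$ |

The analysis has two parts. The first constructs a sparse GP whose regularized training loss is far below the training loss of the true distribution. The second is an inequality, uniform over lengthscales, pseudo inputs and posterior covariances, that converts such a training gain into test error. The same inequality shows that fixed-DLM is consistent.

The two versions of DLM therefore differ statistically, even under exact optimization. With many pseudo inputs, joint-DLM needs $\beta\to\infty$, whereas fixed-DLM works with $\beta=1$.

## 2 Joint-DLM and Fixed-DLM for Sparse GP

This section fixes the setting and collects the standard facts that we use.

**Data and kernel:** The inputs $x_1,\dots,x_n$ are i.i.d. uniform on $\Omega=[0,1)^d$, and $y_i=f_0(x_i)+\xi_i$ with independent $\xi_i\sim\mathcal N(0,1)$. The prior has mean zero and kernel $K(x,x')=s\,\kappa((x-x')/h)$, where $\kappa(0)=1$ and $\kappa$ has spectral density $S$. We write $N=h^{-d}$.

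For the Matérn-$\nu$ kernel, $S(\omega)\propto(1+|\omega|^2)^{-\alpha}$ with $\alpha=\nu+d/2$, and we set

$$p=2\alpha/d=1+2\nu/d.$$

For the RBF kernel $\kappa(x)=e^{-|x|^2/2}$, we let $p>1$ be arbitrary and put $\alpha=pd/2$. In both cases $S(\omega)\le C(1+|\omega|^2)^{-\alpha}$.

**Assumption 1.** The target $f_0$ belongs to the reproducing kernel Hilbert space (RKHS) of $\kappa$ and is not identically zero on $\Omega$. The weight satisfies $\beta\ge\beta_0>0$. The hyperparameters range over $h\in(0,1]$, $s\in[s_-,s_+]$ and $\sigma\in[\sigma_-,\sigma_+]$, where $s_->0$ and $0<\sigma_-\le1\le\sigma_+$. Either the noise is *learned*, meaning that some allowed pair has $s+\sigma^2=1$, or it is *known*, meaning that $\sigma_-=\sigma_+=1$.

We set $\gamma=p$ for learned noise and $\gamma=2p$ for the Matérn kernel with known noise.

**Objective and risk:** A *model* consists of hyperparameters, a set $Z$ of at most $M$ distinct pseudo inputs, and a posterior $q(u)=\mathcal N(m,V)$ with $V\succ0$. At $x$ it predicts $\mathcal N(\mu(x),w(x))$, where $w=\sigma^2+v$ and

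$$\mu(x)=K_{xu}K_{uu}^{-1}m,\qquad v(x)=s+K_{xu}K_{uu}^{-1}(V-K_{uu})K_{uu}^{-1}K_{ux}.$$

Let $r=\mu-f_0$ and $\mathcal K=d_{KL}(q(u)\|p(u))$. The *gain* of a model is the training loss of the true distribution minus $J$:

$$G=\sum_i\ell(\xi_i;r(x_i),w(x_i))-\beta\mathcal K,\qquad \ell(\xi;r,w)=\frac{\xi^2}2-\frac{(\xi-r)^2}{2w}-\frac12\log w.$$

Joint-DLM returns any model whose gain is within 1 of the supremum. Fixed-DLM takes $(s,\sigma,h,Z)$ from a model that maximizes the ELBO to within 1, and then maximizes $G$ over $(m,V)$ to within 1.

The test risk is $H^2=\int_\Omega\eta(x)^2dx$, where

$$\eta^2=\int\Big(\sqrt{\mathcal N(y|r,w)}-\sqrt{\mathcal N(y|0,1)}\Big)^2dy\ \asymp\ \min\{1,\ r^2+(w-1)^2\}.\tag{1}$$

Since KL divergence dominates squared Hellinger distance, the excess test log loss is at least $H^2$.

**Conventions:** Fix $\delta>0$. "With high probability" (w.h.p.) means with probability at least $1-\delta$ for all $n\ge n_0$. The constants $n_0,c,C$ and those hidden in $\lesssim$ may depend on $\delta,d,\kappa,p,f_0,\beta_0$ and the ranges of $s,\sigma$. They do not depend on $n$, $M$, $\beta$ or the model.

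**Whitened form:** Let $\mathcal F$ be the RKHS of $K$ on $\mathbb R^d$, let $\varphi_x=K(\cdot,x)$, and let $\mathcal F_Z=\operatorname{span}\{\varphi_z:z\in Z\}$. Choosing $(m,V)$ is equivalent to choosing $\mu\in\mathcal F_Z$ and a positive definite operator $W$ that is the identity on $\mathcal F_Z^\perp$. In these terms

$$v(x)=\langle\varphi_x,W\varphi_x\rangle,\qquad \mathcal K=\tfrac12\|\mu\|_{\mathcal F}^2+\mathcal K_V,\qquad \mathcal K_V=\tfrac12\operatorname{tr}(W-I-\log W).$$

**Smoothness:** Let $|\cdot|_\alpha$ be the Sobolev seminorm of order $\alpha$ on $\mathbb R^d$. We have $\|f\|_{\mathcal F}^2\asymp N\int|\hat f(\omega)|^2/S(h\omega)\,d\omega$, and $S$ is radially decreasing. Hence

$$\|f\|_{L^2}^2\lesssim\|f\|_{\mathcal F}^2/N,\qquad |f|_\alpha^2\lesssim N^{p-1}\|f\|_{\mathcal F}^2,\qquad \|f_0\|_{\mathcal F}^2\lesssim N.\tag{2}$$

We use two classical facts about polynomials. The first combines the Bramble–Hilbert lemma (Dupont and Scott, 1980) with Sobolev embedding. If $\Omega$ is split into $D$ equal cubes $Q$ and $f$ is continuous, there are polynomials $P_Q$ of degree at most $\alpha$ with

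$$\sum_Q\sup_Q|f-P_Q|^2\lesssim D^{1-p}|f|_\alpha^2.\tag{3}$$

Summing over coordinates extends this to vector-valued $f$ with the same constant.

The second follows from the Markov brothers' inequality. A scalar or vector polynomial $P$ of degree at most $k$, $k\ge1$, satisfies

$$|P|\ge\tfrac12\sup_Q|P|\quad\text{on a fraction at least }c\,k^{-2d}\text{ of any cube }Q.\tag{4}$$

## 3 Fitting the Noise with a Short Lengthscale

This section constructs models with large gain. Their pseudo inputs lie on a regular grid, so the effect does not come from optimizing the locations.

**Proposition 2.** In each of the following cases, w.h.p. some model has $G\gtrsim D_0$.

(a) The kernel is Matérn, $D_0=\min\{M,n\beta^{-\gamma}\}$, and $D_0\ge C(n/\beta)^{1/p}$.

(b) The kernel is RBF, the noise is learned, $n^\varepsilon\le M\le n$ for a fixed $\varepsilon\in(0,1)$, $\beta\le c(\log n)^{d/2}$, and
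$$D_0=n\min\{(M/n)^{1+\varepsilon/2},\ e^{-C\beta^{2/d}}\}.$$
Here the constants also depend on $\varepsilon$.

In both cases the hypotheses make $D_0$ at least a positive power of $n$.

For $R$ a power of $2^d$, let $I_R$ be the orthogonal projection in $\mathcal F$ onto the span of the $\varphi_z$ with $z\in R^{-1/d}\mathbb Z^d\cap\Omega$. These grids are nested. With norms taken on $\Omega$,

$$\|f-I_Rf\|_\infty^2+R\,\|f-I_Rf\|_{L^2}^2\lesssim(N/R)^{p-1}\|f\|_{\mathcal F}^2.\tag{5}$$

To see this, apply (3) to $f-I_Rf$ on dyadic cubes that contain a fixed number, larger than $\alpha$, of grid points per axis. The function vanishes on the grid, so $\sup_Q|P_Q|$ is at most a constant times the approximation error on $Q$. Now use (2). For bounded $R$, (5) is immediate from $N\ge1$.

The proof of the proposition uses one lemma for the mean and one for the variance. From now on in this section, $R$ is the largest power of $2^d$ not exceeding $M$, and $Z$ is its grid. Put $\underline S(z)=z^{-2\alpha}$ for Matérn and $\underline S(z)=e^{-z^2/2}$ for RBF.

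**Lemma 3.** There are $c,\epsilon_1>0$ with the following property. Let $D$ be sufficiently large, let $1\le N\le D\le\min\{R,n\}$, and suppose

$$\text{(i) }\beta N\le n\,\underline S\big((D/N)^{1/d}\big),\qquad\text{(ii) }n(N/R)^{p-1}\le\epsilon_1\beta D,\qquad\text{(iii) }\beta N\le\epsilon_1D.$$

Then for any nonrandom $w:\Omega\to[1,2]$, w.h.p. some $\mu\in\mathcal F_Z$ satisfies

$$\sum_i\frac{2\xi_ir(x_i)-r(x_i)^2}{2w(x_i)}-\frac\beta2\|\mu\|_{\mathcal F}^2\ \ge\ cD.\tag{6}$$

*Proof.* Fix a real function $b_0\in L^2$ with $b_0(0)=1$ whose Fourier transform is supported in the unit ball. Let $b(x)=(D/n)\,b_0(D^{1/d}x)$. Then $\|b\|_{L^2}^2\asymp D/n^2$, and (i) gives $\|b\|_{\mathcal F}^2\lesssim D/(n\beta)$.

Let $\Gamma(\cdot,x')=I_R\,b(\cdot-x')$. By (ii), the right side of (5) for $b(\cdot-x')$ is $\lesssim\epsilon_1D^2/n^2$. For small $\epsilon_1$ it follows that

$$\frac D{2n}\le\Gamma(x,x)\le\frac{2D}n,\qquad\int_\Omega\Gamma(x,x')^2dx\lesssim\frac D{n^2}.$$

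Define $\psi=\sum_k\xi_k\Gamma(\cdot,x_k)\in\mathcal F_Z$. In the double sum $\sum_i\xi_i\psi(x_i)/w(x_i)$, the diagonal terms add up to at least $\frac D{4n}\sum_i\xi_i^2$. The off-diagonal part has mean zero and variance $\lesssim D$. So the sum is at least $D/6$ w.h.p. Moreover,

$$E\sum_i\psi(x_i)^2\lesssim D+D^2/n\lesssim D,\qquad \beta\,E\|\psi\|_{\mathcal F}^2\le\beta n\|b\|_{\mathcal F}^2\lesssim D.$$

For the signal let $r_0=I_Rf_0-f_0$. By (2), (5) and (ii), $n\|r_0\|_{L^2(\Omega)}^2\lesssim\beta N$. This bounds both $E\sum_ir_0(x_i)^2$ and the second moment of $\sum_i\xi_ir_0(x_i)/w(x_i)$. Also $\beta\|I_Rf_0\|_{\mathcal F}^2\lesssim\beta N$.

Take $\mu=I_Rf_0+\tau\psi$ with $\tau>0$. By Markov's inequality and $\beta N\ge\beta_0$, w.h.p. the left side of (6) is at least $\tau D/6-C(\tau^2D+\beta N)$. Choose $\tau=1/(12C)$ and then apply (iii) with $\epsilon_1$ small. ∎

**Lemma 4.** For every power $R'\le R$ of $2^d$ there is a nonrandom $V$ with $\mathcal K_V\lesssim R'$ and $\sup_\Omega v\lesssim(N/R')^{p-1}$.

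*Proof.* Write $R'=2^{Ld}$, $\Pi_j=I_{2^{jd}}$ and $\Pi_{-1}=0$, and set

$$W=\sum_{j=0}^L2^{-(L-j)dp}(\Pi_j-\Pi_{j-1})+(I-\Pi_L).$$

By (5) and duality, $\|(I-\Pi_j)\varphi_x\|^2\lesssim(N2^{-jd})^{p-1}$ for $x\in\Omega$. This also holds for $j=-1$. Therefore

$$v(x)\lesssim(N/R')^{p-1}\sum_{j\le L}2^{-(L-j)d},\qquad\mathcal K_V\lesssim\sum_{j\le L}2^{jd}(L-j)\lesssim R'.\qquad∎$$

*Proof of Proposition 2.* The gain equals the left side of (6) plus

$$\sum_i\ell(\xi_i;0,w(x_i))-\beta\mathcal K_V.\tag{7}$$

When the noise is learned, take $s+\sigma^2=1$ and $V=K_{uu}$. Then $w\equiv1$ and (7) vanishes at every lengthscale, so we only have to meet the conditions of Lemma 3. We may assume $\epsilon_1\le\min\{1,\beta_0\}$, so that (iii) implies $N\le D$. Let $D=\epsilon_2D_0$, with $\epsilon_2$ small and chosen after $\epsilon_1$.

In case (a) take $N=(\beta D^p/n)^{1/(p-1)}$, which is at least 1 by hypothesis. Condition (i) holds with equality. Conditions (ii) and (iii) hold for small $\epsilon_2$ because

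$$n(N/R)^{p-1}=\beta D\,(D/R)^{p-1},\qquad(\beta N/D)^{p-1}=\beta^pD/n\lesssim\epsilon_2.$$

In case (b) take $p=2+2/\varepsilon$ and $N=\epsilon_1D/\beta$, which is at least 1 for large $n$. Condition (iii) holds with equality. Condition (i) holds if the constant in $D_0$ is $C=\epsilon_1^{-2/d}/2$. Condition (ii) follows from

$$n(N/R)^{p-1}\le D\,(n/R)(D/R)^{p-2}\lesssim\epsilon_2^{p-2}D.$$

It remains to treat case (a) with known noise. Use Lemma 4 with $R'$ the largest power of $2^d$ not exceeding $\epsilon_1D/\beta$. Then $\beta\mathcal K_V\lesssim\epsilon_1D$, and $\bar v=\sup_\Omega v\lesssim\epsilon_1^{1-p}\beta^pD/n$. Since $D\le\epsilon_2n\beta^{-2p}$, for small $\epsilon_2$ we have $\bar v\le1$ and $n\bar v^2\le\epsilon_1D$. The sum in (7) has mean at least $-Cn\bar v^2$ and variance $\lesssim n\bar v^2$. So (7) is at least $-C\epsilon_1D$ w.h.p., and this is absorbed by (6) when $\epsilon_1$ is small. ∎

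## 4 The Risk of Joint-DLM

A gain on the training set need not produce test error, since a predictor could fit the noise with narrow spikes. This section shows that here it does, and gives the main results of the paper.

**Theorem 5 (Matérn).** Under the hypotheses of Proposition 2(a), w.h.p. every output of joint-DLM satisfies

$$\min\Big\{(\beta M/n)^{\gamma/(\gamma-1)},\ \beta^{-\gamma}\Big\}\ \lesssim\ H^2\ \lesssim\ \beta^{-\gamma}.$$

In particular $H^2\asymp\beta^{-\gamma}$ when $M\gtrsim n\beta^{-\gamma}$.

**Theorem 6 (RBF).** Under the hypotheses of Proposition 2(b), w.h.p. every output of joint-DLM satisfies

$$\min\Big\{(M/n)^{1+\varepsilon},\ e^{-C\beta^{2/d}}\Big\}\ \lesssim\ H^2\ \lesssim\ e^{-c\beta^{2/d}}.$$

We need three lemmas. The first handles the predictive variance. The KL term is only linear in the large eigenvalues of $W$, so we represent their contribution through its square root.

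**Lemma 7.** Every model has $w=t+|g|^2$ for a function $t\ge\sigma^2$ and a vector-valued function $g$ such that $\theta=(r,t,g)$ and $\theta_0=(-f_0,\sigma^2+s,0)$ satisfy

$$\|\theta-\theta_0\|_{L^2}^2\lesssim\mathcal K/N,\qquad|\theta-\theta_0|_\alpha^2\lesssim N^{p-1}\mathcal K.$$

*Proof.* Let $(\lambda_j,e_j)$ be orthonormal eigenpairs of $W$ on $\mathcal F_Z$, and put $a_j=\min\{\lambda_j,2\}-1$. Define

$$t=\sigma^2+s+\sum_ja_je_j^2,\qquad g_j=\sqrt{(\lambda_j-2)_+}\;e_j.$$

Then $w=t+|g|^2$, and $t\ge\sigma^2$ because $\sum_je_j(x)^2\le s$. The function $\sum_ja_je_j^2$ has squared norm at most $\sum_ja_j^2$ in the RKHS of the pointwise square $K^2$. Since

$$a_j^2+(\lambda_j-2)_+\le4(\lambda_j-1-\log\lambda_j),$$

the squared RKHS norms of the coordinates of $\theta-\theta_0$ sum to at most $8\mathcal K$. The spectral density of $\kappa^2$ is proportional to $S*S$, which is also $\lesssim(1+|\omega|^2)^{-\alpha}$. So the first two bounds in (2) apply to every coordinate. ∎

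The second lemma is a uniform deviation bound. Let $w_0=\sigma_-^2/2$. For any triple $\theta=(r,t,g)$ define

$$\rho(\theta)=\sqrt{\max\{t,w_0\}+|g|^2},\qquad\Phi(\xi,\theta)=\max\{\ell(\xi;r,\rho^2),-2\}.$$

For a function $\theta$ on $\Omega$ let

$$\Delta(\theta)=\sum_i\Phi(\xi_i,\theta(x_i))-n\,E\,\Phi(\xi,\theta(x)).$$

We have $\ell\le\Phi\le2(e^{\ell/2}-1)$, and the last expression has mean $-\eta^2$ over $\xi$. Hence every model satisfies

$$G+\beta\mathcal K+nH^2\le\Delta(\theta).\tag{8}$$

**Lemma 8.** W.h.p., for all $D\ge1$ and all continuous $\theta,\theta'$ with $t,t'\ge\sigma_-^2$, whatever the dimension of $g$,

$$|\Delta(\theta)|\lesssim\sqrt n\,\Big(\sqrt D\,H+|\theta|_\alpha D^{(1-p)/2}\Big),$$

$$|\Delta(\theta)-\Delta(\theta')|\lesssim\sqrt n\,\Big(\sqrt D\,\|\theta-\theta'\|_{L^2(\Omega)}+(|\theta|_\alpha+|\theta'|_\alpha)D^{(1-p)/2}\Big),$$

where $H^2$ is the risk of $(r,\rho(\theta)^2)$.

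The proof is in Appendix A. The third lemma gives the least KL cost of an accurate model.

**Lemma 9.** There is $H_0>0$ such that every model with $H\le H_0$ has $N\lesssim\mathcal K$. For the Matérn kernel with known noise, it also has $N^{p-1}\lesssim\mathcal K^{p-1}H$.

*Proof.* By (1) and (2),

$$0<\int_\Omega\min\{1,f_0^2\}\lesssim H^2+\|\mu\|_{L^2}^2\lesssim H^2+\mathcal K/N.$$

This gives the first claim.

With known noise, $w-1=v>0$, so $H>0$. The set $A=\{x\in\Omega:\eta^2\le2H^2\}$ has volume at least $1/2$, and $v\lesssim H$ on $A$ when $H_0$ is small. For any $D\ge N$, a maximal $D^{-1/d}$-separated subset of $A$ has $D'\gtrsim D$ points.

The Gram matrix of $\kappa$ on $a$-separated points has smallest eigenvalue at least $c\,a^{-d}\min_{|\omega|\le C/a}S(\omega)$ (Wendland, 2005, Theorem 12.3). Taking $a=(N/D)^{1/d}$, the prior covariance at our $D'$ points has smallest eigenvalue $\gtrsim(N/D)^{p-1}$. Choose $D=c'NH^{-1/(p-1)}$ with $c'$ so small that this eigenvalue is at least $2\sup_Av$. For small $H_0$ we do have $D\ge N$.

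After whitening by the prior, the posterior covariance at these points has average eigenvalue at most $1/2$. Data processing and Jensen's inequality give $\mathcal K\ge\frac{D'}2(\log2-\frac12)\gtrsim D$, which is the second claim. ∎

*Proof of Theorem 5 and of the lower bound in Theorem 6.* We work on the event of Lemma 8. Put $B^2=2+N^{p-1}\mathcal K$, so that $|\theta|_\alpha\lesssim B$. By (8), every model satisfies

$$G+\beta\mathcal K+nH^2\lesssim\sqrt n\,\big(\sqrt D\,H+BD^{(1-p)/2}\big)\qquad\text{for all }D\ge1.\tag{9}$$

Next, bound $\Delta(\theta)-\Delta(\theta_0)$ by Lemma 8 with $D=N$, and bound $\Delta(\theta_0)$ with $D=1$. Together with Lemma 7 this gives

$$G+\beta\mathcal K+nH^2\lesssim\sqrt{n(1+\mathcal K)}.\tag{10}$$

By Proposition 2, the output of joint-DLM has $G\gtrsim D_0$. We distinguish two cases.

Suppose $H>H_0$. Then the lower bounds are immediate. From (10) and $G\ge0$ we get $H^2\lesssim n^{-1/2}+1/\beta$, so $\beta\lesssim1$. The upper bounds then follow from $H^2\le2$.

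Suppose $H\le H_0$. By Lemma 9, $B^2\lesssim\mathcal K^p$ when the noise is learned and $B^2\lesssim\mathcal K^pH$ when it is known. We have $H>0$ because $G>0$. Taking $D=(B/H)^{2/p}\ge1$ in (9) gives, in both cases,

$$G+\beta\mathcal K+nH^2\lesssim\sqrt n\,B^{1/p}H^{1-1/p}\lesssim\sqrt{n\mathcal K}\;H^{1-1/\gamma}.$$

The arithmetic–geometric mean inequality removes $\mathcal K$:

$$G+nH^2\lesssim\frac n\beta\,H^{2-2/\gamma}.\tag{11}$$

Dropping $G$ from (11) gives $H^2\lesssim\beta^{-\gamma}$. Dropping $nH^2$ gives $H^2\gtrsim(\beta D_0/n)^{\gamma/(\gamma-1)}$. For Matérn this is the stated lower bound. For RBF take $\gamma=p=2+2/\varepsilon$, and note that $(1+\varepsilon/2)\,p/(p-1)=1+\varepsilon$. ∎

The upper bound in Theorem 6 requires polynomials of growing degree, and its proof is completed in Appendix B.

**Corollary 10.** Fix $\beta$ and $a>0$, and let $an\le M\le n$. In each setting of Table 1, w.h.p. joint-DLM has $H^2\gtrsim1$ and $h\lesssim n^{-1/d}$, with constants that also depend on $\beta$ and $a$.

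*Proof.* The first claim follows from the two theorems. For the second, take $D=n^{1/p}N^{1-1/p}$ in (9). The right side is then at most $\sqrt{nD}\,H+\sqrt{D(2+\mathcal K)}$. Hence every model, for every $M$ and every $\beta\ge\beta_0$, satisfies

$$G+\tfrac12(\beta\mathcal K+nH^2)\lesssim n^{1/p}N^{1-1/p}.\tag{12}$$

Since joint-DLM has $G\gtrsim n$, we get $N\gtrsim n$. ∎

**Choice of $\beta$:** Consider the Matérn kernel with learned noise and $M\asymp n$. Theorem 5 applies up to $\beta=c\,n^{d/(2\alpha+d)}$. At that value the risk is of order $n^{-2\alpha/(2\alpha+d)}$, the classical minimax rate for smoothness $\alpha$. Every $\beta\ge\beta_0$ of smaller order misses this rate.

**Square loss:** With $s=\sigma^2=1/2$ and $V=K_{uu}$, $J$ is the square-loss DLM objective of Wei et al. up to an additive constant. The learned-noise construction in Proposition 2 can be taken in this family. So the learned-noise bounds also hold for square-loss DLM with a learned lengthscale and fixed amplitude, where $H^2\asymp\int_\Omega\min\{1,r^2\}$.

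## 5 The Risk of Fixed-DLM

Inequality (12) says that DLM can overfit badly only when the lengthscale is short. We now show that the ELBO does not choose such a lengthscale, however many pseudo inputs it is given.

**Theorem 11.** Let $\beta=1$ and $M\ge n^{1/p}$. W.h.p. fixed-DLM satisfies

$$H^2\lesssim\big(n^{1/p-1}\log n\big)^{1-1/p}.$$

In particular, for the RBF kernel and any fixed $\varepsilon>0$, we have $H^2\lesssim n^{-1+\varepsilon}$ whenever $M\ge n^\varepsilon$.

*Proof.* Let $L_0$ be the true density of $y$ given the inputs, and let $L_{s,\sigma,h}$ be the GP marginal likelihood. Put $G_E=\text{ELBO}-\log L_0$. Every model has $G_E\le\log(L_{s,\sigma,h}/L_0)$, and $G_E\le G$ by Jensen's inequality.

Consider the model with $h=\sigma=1$, a grid of $R'\asymp n^{1/p}$ pseudo inputs, $\mu=I_{R'}f_0$, and $V$ from Lemma 4. By (5), w.h.p.

$$G_E=\sum_i\big[\xi_ir(x_i)-\tfrac12r(x_i)^2-\tfrac12v(x_i)\big]-\mathcal K\ \ge\ -Cn^{1/p}.$$

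Thus the output of fixed-DLM satisfies

$$G\ge-Cn^{1/p},\qquad\log(L_{s,\sigma,h}/L_0)\ge-Cn^{1/p}.\tag{13}$$

Let $\mathbf f=(f_0(x_i))_i$ and $\Sigma=(K(x_i,x_k))_{ik}+\sigma^2I$. For fixed hyperparameters, the formula for the Hellinger affinity of two Gaussians and Cauchy–Schwarz give

$$E\Big[\sqrt{L_{s,\sigma,h}/L_0}\ \Big|\ x\Big]\le\exp\Big(-\tfrac14\mathbf f^\top(\Sigma+I)^{-1}\mathbf f\Big)\le\exp\Big(-\frac{|\mathbf f|^4}{4\,\mathbf f^\top(\Sigma+I)\mathbf f}\Big).$$

W.h.p. $|\mathbf f|^2\gtrsim n$. Since $f_0$ is bounded, the denominator is $\lesssim n+\sum_{i\ne k}\kappa((x_i-x_k)/h)$. This sum increases with $h$ and has mean $\lesssim n^2/N$. Apply Markov's inequality at each dyadic $N\le n$. W.h.p., the affinity is then at most $\exp(-c\min\{N,n\}/\log n)$ for all hyperparameters.

W.h.p. the inputs are $n^{-3/d}$-separated and $|y|^2\lesssim n$. Because $|\partial_h\kappa(x/h)|\lesssim1/|x|$ and $\Sigma\succeq\sigma_-^2I$, the function $\log L_{s,\sigma,h}$ is then $n^C$-Lipschitz in the hyperparameters. The same is true of $\min\{N,n\}$. Markov's inequality and a union bound over a net of polynomial size give, w.h.p. for all hyperparameters,

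$$\log(L_{s,\sigma,h}/L_0)\le C\log n-c\min\{N,n\}/\log n.$$

With (13) this yields $N\lesssim n^{1/p}\log n$. Finally, (12) and (13) give $H^2\lesssim(N/n)^{1-1/p}$. For the RBF kernel take $p$ large. ∎

For the RBF kernel with learned noise, $\beta=1$ and $M=n^a$, $0<a\le1$, Theorems 6 and 11 separate the two algorithms. The risk of joint-DLM exceeds that of fixed-DLM by a factor of at least $M^{1-o(1)}$.

## 6 Related Work

The closest work is Wei et al. (2020), which defines the two algorithms studied here and compares them empirically. Its theory concerns gradient estimation. Sheth and Khardon (2017, 2019) give upper bounds on the risk of variational and DLM algorithms relative to the best approximate posterior. McLatchie et al. (2025) give predictive guarantees in parametric models for the version with an unrestricted posterior. We are not aware of an earlier lower bound, or of matching rates, for DLM with a learned kernel.

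It is known that function variance can replace noise variance. Bauer et al. (2016) describe this for FITC, and Jankowiak et al. (2020) observe it for the DLM objective. Lau et al. (2026) study unrestricted predictive posteriors for GPs. They point out that joint optimization drives $\sigma$ to zero, and they therefore fit $\sigma$ on held-out data. The failure in Corollary 10 is a different one. It occurs with $\sigma$ bounded below and, for Matérn kernels, with $\sigma$ known. Ober et al. (2021) show that the marginal likelihood can overfit with heavily parameterized deep kernels, whereas here one lengthscale is enough.

Choosing a kernel by minimizing a regularized training loss has been studied in the frequentist setting (Micchelli and Pontil, 2005). Ying and Zhou (2007) give upper bounds for Gaussian kernels of flexible width under regularization that grows with $n$ in our scaling. Sanz-Alonso (2026) analyzes the effect of a prescribed lengthscale in Matérn ridge regression. For the ELBO, Burt et al. (2019) bound the number of pseudo inputs needed, and Nieman and Szabó (2025) obtain adaptive rates under hyperparameter selection.

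Several proof devices are borrowed. Truncating the log-likelihood ratio follows Wong and Shen (1995), and multiscale piecewise polynomial approximation goes back to Birman and Solomjak (1967). Appendix B uses a PAC-Bayes argument in the style of Zhang (2006), with a heavy-tailed prior as in Dalalyan and Tsybakov (2008).

## 7 Conclusion

The paper shows that the DLM objective does not charge enough for a short lengthscale. With fixed $\beta$ and many pseudo inputs, joint-DLM has a risk floor, whose order we determine for Matérn kernels and whose exponent we determine up to constants for the RBF kernel. Taking hyperparameters from the ELBO removes the floor, and so does letting $\beta$ grow at a suitable rate. Both remedies are available in the protocol of Wei et al., whose validation grid for $\beta$ extends up to $n$.

The results concern near-global optima under homoscedastic Gaussian noise. They are compatible with the good performance of joint-DLM when $M/n$ is small or the noise is heteroscedastic, and they do not describe the trajectory of a particular optimizer. When $M$ is the binding constraint our upper and lower bounds do not match, and we do not claim that the rate in Theorem 11 is sharp. These gaps, and non-conjugate likelihoods, remain open.

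## A Proof of Lemma 8

We use two published results.

- A family of sets defined by one first-order formula over $(\mathbb R,+,\cdot,<,\exp)$, with finitely many real parameters, has finite VC dimension (Wilkie, 1996; Laskowski, 1992).
- A suitably measurable VC-subgraph class with envelope $F$ satisfies $E\sup_f|\sum_i(f(X_i)-Ef)|^2\le Cn\,EF^2$ for i.i.d. $X_i$, where $C$ depends only on the VC dimension (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

**A Lipschitz bound:** Define $\operatorname{dist}(\theta,\theta')=\min\{1,|r-r'|+|\rho-\rho'|\}$, so that $\operatorname{dist}(\theta,\theta')\lesssim|\theta-\theta'|$. We have $-2\le\Phi\le\xi^2/2+C$. Where $\ell\ge-2$ we have $(\xi-r)^2/\rho^2\le\xi^2+C$, so the derivatives of $\ell$ in $r$ and $\rho$ are $\lesssim1+\xi^2$ there. Hence

$$|\Phi(\xi,\theta)-\Phi(\xi,\theta')|\lesssim(1+\xi^2)\operatorname{dist}(\theta,\theta').$$

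**One cube:** For a dyadic cube $Q$, let $\Delta_Q$ be $\Delta$ with $\Phi$ multiplied by $1_Q(x)$. Define

$$Y_Q=\sup_{P,P'}\frac{|\Delta_Q(P)-\Delta_Q(P')|}{\sup_Q\operatorname{dist}(P,P')},$$

where $P,P'$ range over vector polynomials of degree at most $\alpha$, and $0/0=0$.

A polynomial $P=(r,t,g)$ enters only through the three scalar polynomials $r,t,|g|^2$. So the normalized differences belong to a definable family whose number of parameters depends neither on $Q$ nor on the dimension of $g$. They are continuous in the polynomial coefficients and the normalizing factor, which settles measurability. Their envelope is $C1_Q(x)(1+\xi^2)$. Therefore $EY_Q^2\lesssim n|Q|$.

**All levels at once:** Let $A_j=\sum_QY_Q^2$, summed over the dyadic cubes of side $2^{-j}$. Then $EA_j\lesssim n$. We claim that w.h.p. $\sup_jA_j\lesssim n$.

Let $Y_Q^{(i)}$ be $Y_Q$ with example $i$ deleted and the centering unchanged. It is independent of that example. It equals $Y_Q$ unless $x_i\in Q$, in which case the two differ by $\lesssim1+\xi_i^2$. In particular $E(Y_Q^{(i)})^2\lesssim n|Q|$.

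Deleting example $i$ thus changes $A_j$ by $\lesssim(1+\xi_i^2)(Y_Q^{(i)}+1+\xi_i^2)$, where $Q\ni x_i$. The Efron–Stein inequality gives

$$\operatorname{Var}(A_j/n)\lesssim2^{-jd}+1/n.$$

These variances have a bounded sum over the levels up to the first one with $2^{jd}\ge n^3$. Chebyshev's inequality handles all those levels together. With probability at least $1-1/n$, no two inputs share a cube at the last of them. At all finer levels we then have $A_j\lesssim1+\sum_i(1+\xi_i^2)^2$, which is $\lesssim n$ w.h.p. This proves the claim.

On this event, Cauchy–Schwarz gives, for any $P,P'$ that are piecewise polynomial on the cubes of one level,

$$|\Delta(P)-\Delta(P')|\lesssim\sqrt n\,\Big(\sum_Q\sup_Q\operatorname{dist}(P,P')^2\Big)^{1/2}.\tag{14}$$

**Chaining:** After rounding we may assume $D=2^{jd}$. Let $\theta^{(j)}$ be the approximation (3) at level $j$, and let $e_Q=\sup_Q|\theta-\theta^{(j)}|$. These approximations converge uniformly to $\theta$ as the level grows. Applying (14) to consecutive levels and summing a geometric series gives

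$$|\Delta(\theta)-\Delta(\theta^{(j)})|\lesssim\sqrt n\,|\theta|_\alpha D^{(1-p)/2}.$$

For the second inequality of the lemma, apply (14) to $\theta^{(j)}$ and $\theta'^{(j)}$. By (4),

$$\sum_Q\sup_Q|\theta^{(j)}-\theta'^{(j)}|^2\lesssim D\,\|\theta^{(j)}-\theta'^{(j)}\|_{L^2(\Omega)}^2,$$

and (3) lets us replace the approximations by $\theta$ and $\theta'$ at the stated cost.

For the first inequality, apply (14) to $\theta^{(j)}$ and the constant $\theta_*=(0,1,0)$, for which $\Phi=0$. By (3) it suffices to show

$$\sup_Q\operatorname{dist}(\theta^{(j)},\theta_*)^2\lesssim D\int_Q\eta^2+e_Q^2.$$

This is immediate if $e_Q\ge w_0$. Otherwise $t^{(j)}\ge w_0$ on $Q$, and so $\operatorname{dist}(\theta^{(j)},\theta_*)^2\asymp\min\{1,\Pi\}$ for the polynomial

$$\Pi=(r^{(j)})^2+(t^{(j)}+|g^{(j)}|^2-1)^2.$$

By (4), the supremum of $\min\{1,\Pi\}$ over $Q$ is at most a constant times its average. By (1) and the triangle inequality, that average is $\lesssim D\int_Q\eta^2+e_Q^2$. ∎

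## B Proof of the Upper Bound in Theorem 6

Consider any model with $G\ge0$. We may assume that $\beta$ exceeds a large constant, since otherwise the bound is trivial. By (10), we then have $H\le H_0$ and $n/\mathcal K\ge2T_0$, where $T_0$ is a large constant chosen below.

If $\mathcal K\le\sqrt n$, then (10) gives $H^2\lesssim n^{-1/4}$. This suffices because $\beta\le c(\log n)^{d/2}$.

Otherwise let $T\in[T_0,\sqrt n]$ be the power of 2 with $T\le n/\mathcal K<2T$, and put $\Lambda=\log T$. We show that w.h.p. all such models satisfy

$$\sum_i\Phi(\xi_i,\theta(x_i))\lesssim\mathcal K\Lambda^{d/2}.\tag{15}$$

The left side is at least $\beta\mathcal K$, so (15) implies $\Lambda\gtrsim\beta^{2/d}$. Then (10) gives $H^2\lesssim T^{-1/2}\le e^{-c\beta^{2/d}}$, as required.

We will use $N\lesssim\mathcal K$, from Lemma 9, and $\mathcal K/N\lesssim T$, from (12) with $p=2$.

**Approximation:** Both $\kappa$ and $\kappa^2$ have spectral density $\lesssim e^{-|\omega|^2/4}$, and $\sup_zz^{2j}e^{-z^2/4}\le(4j)^j$. The RKHS bounds in the proof of Lemma 7 therefore give, for every multi-index with $|a|=j\ge d$,

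$$\int|\partial^a\theta|^2\lesssim(4j)^j\big(1+\mathcal KN^{2j/d-1}\big)\le(Cj)^j\mathcal K^{2j/d}.$$

Split $\Omega$ into $D\asymp(n/T)\Lambda^{-d/2}$ equal cubes, and let $k=\lceil C_1\Lambda\rceil$. Both depend only on $n$ and $T$. On each cube let $P=(r_P,t_P,g_P)$ be the Taylor polynomial of $\theta$ of degree $k-1$ at the center, and let $e_Q=\sup_Q|\theta-P|$. Apply Taylor's theorem to each coordinate, together with

$$\sup_Qf^2\lesssim D\sum_{b\in\{0,1\}^d}D^{-2|b|/d}\int_Q(\partial^bf)^2.$$

Since $(\mathcal K/D)^{2/d}\asymp\Lambda$, we obtain

$$\sum_Qe_Q^2\le D\,(d^k/k!)^2(Ck\Lambda)^{k+d}\le D\,(k\Lambda)^d(C'\Lambda/k)^k\le DT^{-10},$$

if first $C_1$ and then $T_0$ are large enough.

Put $a_Q=1+e_Q+\sup_Q|P|$. By Lemma 7, $\|\theta\|_{L^2(\Omega)}^2\lesssim T$. By (4), $\sum_Qa_Q^2\le CDk^{2d}T\le DT^2$. Define

$$F=(r,w-1),\qquad\tilde F=(r_P,\ t_P+|g_P|^2-1).$$

Then $\tilde F$ is piecewise polynomial of degree at most $2k$. On $Q$ we have $|F-\tilde F|\lesssim e_Qa_Q$ and $|\tilde F|\lesssim a_Q^2$.

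Fix a smooth nondecreasing function $\chi\ge w_0$ with bounded first and second derivatives and $\chi(z)=z$ for $z\ge\sigma_-^2$. For $F\in\mathbb R^2$ set

$$\Psi(\xi,F)=\max\{\ell(\xi;F_1,\chi(1+F_2)),-2\},$$

which agrees with $\Phi$ on models. Where $\ell>-3$, its first and second derivatives in $F$ are $\lesssim1+\xi^2$. So $\Psi$ is bounded and Lipschitz with constant $C(1+\xi^2)$, and $\Psi+C(1+\xi^2)|F|^2$ is convex in $F$.

Let $n_Q=\sum_{x_i\in Q}(1+\xi_i^2)$. Then $E\sum_Qn_Q^2\lesssim n^2/D$, so w.h.p. $\sum_Qn_Q^2\le T^2n^2/D$ for all dyadic $T\in[T_0,\sqrt n]$. Replacing $F$ by $\tilde F$ changes $\sum_i\Psi$ by at most a constant times

$$\sum_Qn_Q\min\{1,e_Qa_Q\}\le\Big(\sum_Qn_Q^2\Big)^{1/2}\Big(\sum_Qe_Qa_Q\Big)^{1/2}\le\frac nT\lesssim\mathcal K.$$

It remains to bound $\sum_i\Psi(\xi_i,\tilde F(x_i))$.

**A uniform bound for piecewise polynomials:** Let $\psi_1,\dots,\psi_L$ be the orthonormal Legendre basis of the $\mathbb R^2$-valued piecewise polynomials of degree at most $2k$ in each variable. There are $l=2(2k+1)^d$ basis functions per cube, so $L=Dl\asymp\mathcal K\Lambda^{d/2}$. Also $\sum_j|\psi_j(x)|^2\le(2k+1)^dL$.

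For $b\in\mathbb R^L$ write $F_b=\sum_jb_j\psi_j$. Let $\eta_b$ and $H_b$ be the Hellinger quantities of the pair $(F_{b,1},\chi(1+F_{b,2}))$. For $z\ge0$,

$$\max\{z,e^{-1}\}\le\frac{1+z^2}2-\frac{(z-1)^2}8.$$

Taking $z=e^{\ell/2}$ gives $E\,e^{\Psi(\xi,F_b(x))/2}\le1-H_b^2/8$. Let $\pi$ be the law under which the $\sqrt n\,b_j$ are independent standard Cauchy variables. By Markov's inequality, w.h.p. for all dyadic $T\in[T_0,\sqrt n]$,

$$\int\exp\Big(\tfrac12\sum_i\Psi(\xi_i,F_b(x_i))+\tfrac18nH_b^2\Big)\pi(db)\le T.$$

Apply the Donsker–Varadhan inequality to the law of $b+\zeta/\sqrt n$, with $\zeta$ uniform on $[-1,1]^L$. Its KL divergence from $\pi$ is $\lesssim\sum_j\log(2+nb_j^2)$.

We now remove the perturbation. By the convexity property of $\Psi$, averaging over $\zeta$ lowers $\sum_i\Psi$ by at most

$$\frac Cn\sum_i(1+\xi_i^2)\sum_j|\psi_j(x_i)|^2.$$

This quantity has mean $\lesssim L$ and variance $\lesssim k^dL^2/n$, so w.h.p. it is $\lesssim L$ for all of the $O(\log n)$ values of $T$. Since $H_b$ is Lipschitz in $b$, the average of $nH_{b+\zeta/\sqrt n}^2$ is at least $nH_b^2/2-CL$. Using $\log T\lesssim L$ and concavity of the logarithm within each cube, we get, for all $b$,

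$$\sum_i\Psi(\xi_i,F_b(x_i))\le\sum_Q\Big[C\,l\log\Big(2+\frac nl\int_Q|F_b|^2\Big)-\frac n8\int_Q\eta_b^2\Big].\tag{16}$$

**Summing over cubes:** Take $F_b=\tilde F$. The noise is learned, so $\sigma_-<1$, and (1) gives $\eta_b^2\gtrsim\min\{1,|\tilde F|^2\}$.

If $\sup_Q|\tilde F|\le1$, the bracket in (16) is at most $\sup_{z\ge0}[Cl\log(2+z/l)-cz]\lesssim l$.

If $\sup_Q|\tilde F|>1$, then (4) gives $n\int_Q\eta_b^2\gtrsim Tk^{-2d}$. The logarithm is at most $\log(2+CTa_Q^4)\lesssim\Lambda+a_Q^2/T^2$. For large $T_0$ the negative term dominates $Cl\Lambda$, so the bracket is at most $C\,l\,a_Q^2/T^2$.

Since $\sum_Qa_Q^2\le DT^2$, the right side of (16) is $\lesssim Dl\asymp\mathcal K\Lambda^{d/2}$. This proves (15). ∎
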